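# Asymptotically Tight Efficiency Bounds for Heterogeneous Charging Games with Polynomially Growing Grid Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the charging game of Beaude, Lasaulce and Hennebel, each electrical vehicle (EV) selects an uninterrupted charging period within its own time window and pays for the grid cost incurred during that period. The "efficiency" of the game is the ratio between the grid cost of its worst pure Nash equilibrium and the minimum grid cost. Finding a tight bound on this ratio was left open. In this paper its worst-case value over all windows, charging durations and nonnegative exogenous loads is determined asymptotically, including the leading constant. For Joule losses and $I$ vehicles it equals $(\frac14+o(1))\ln I/\ln\ln I$. For convex increasing grid costs of degree at most $p>1$, it equals $(1+o(1))p^{-p}M^{p-1}$ as $M\to\infty$. Here $M$ is asymptotically the smallest of $\ln I/\ln\ln I$, the number of distinct durations, and $\ln\Delta/\ln\ln\Delta$, where $\Delta$ is the ratio of the longest to the shortest duration. The lower bound uses games with a unique equilibrium and no exogenous load, and it persists in the nonatomic limit. Finally, the billing rule of the game is shown to be critical. If the grid cost is $L^p$ and users are billed $L^\gamma$, the worst-case efficiency is bounded for $0<\gamma<p$ and is of order $I^{p-1}$ for $\gamma>p$.

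*Keywords: charging games, electrical vehicle, Joule losses, Nash equilibrium, price of anarchy, covering lemmas.*

## I. Introduction

A distribution network operator who lets each EV choose when to charge needs to know how much this freedom can increase the physical cost of the grid. The game of [1] poses this question for vehicles which charge at constant power and without interruption. It is shown there that a pure Nash equilibrium always exists. The loss due to decentralization is measured by the "efficiency", a variant of the price of anarchy [2]. According to [1], the efficiency is one for a continuum of identical EV, under conditions on the exogenous load. Simulations with finitely many identical EV suggest that it approaches one as the fleet grows. A tight bound for the atomic game is stated as an open problem.

Later results concern other regimes. In [3], optimality of the equilibrium is obtained for identical nonatomic users who are billed over the whole horizon. References [4], [5] allow heterogeneous vehicles but require convex action sets. They prove optimality for large fleets when the price is affine or monomial and the social cost is the total bill. Cost-sharing games with time windows and jobs of unit length are studied in [6]. The closest model with arbitrary durations is the centralized scheduling problem of [7], where an online algorithm with competitive ratio $O(\log^p\Delta)$ is given for the cost $\sum_t L_t^p$.

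The present work has three features. First, it answers the question of [1] for the general atomic model, with upper and lower bounds whose ratio tends to one. The grid cost is assumed convex and of polynomial growth, and nothing is assumed on the windows, the durations or the shape of the exogenous load. Second, it shows that the convergence to one observed for identical EV does not extend to heterogeneous fleets. Third, it shows that the billing rule of [1] lies exactly at the boundary between bounded and polynomially large efficiency.

Mathematically, the difficulty is that the social cost is not weighted by the load. With Joule losses, the players behave roughly as if they minimized $\sum_t L_t^3$, whereas they are judged by $\sum_t L_t^2$. The exact bounds known for polynomial congestion games [8] control the first sum. Even without exogenous load, combining them with Hölder's inequality only gives an efficiency $O(T^{1/3})$ over $T$ time-slots. The logarithmic bound obtained here relies on the fact that actions are intervals.

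Two ingredients are borrowed. Grouping requests by duration, and treating short windows separately, are standard in scheduling and are used in [7]. Lemma 1 is a form of a classical covering estimate of the type studied by Solyanik (see [9]). The bound in terms of $I$ comes from grouping the EV by their equilibrium bills. The constant $p^{-p}$ comes from showing that a group is essentially repelled only by the groups below it.

Sec. II describes the model. Sec. III contains the results for the atomic game and Sec. IV those for the nonatomic game. The longer proofs are in the appendices.

*Notations:* bold symbols are vectors, $|A|$ is the length of $A$, and $\mathbb 1_A$ is its indicator. For $x\ge1$, $\ell(x)$ is the solution $\ell\ge 1$ of $\ell^\ell=x$, and $\ell(\infty)=\infty$. Thus $\ell(x)\sim\ln x/\ln\ln x$ as $x\to\infty$.

## II. System model

The model is that of [1]. A transformer supplies $I$ vehicles over the time-slots $\mathcal T=\{1,\dots,T\}$. EV $i$ is available during a window $W_i\subseteq\mathcal T$ of consecutive slots and needs $C_i\le|W_i|$ of them. It chooses a starting time $s_i$ such that its charging period
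$$A_i=\{s_i,\dots,s_i+C_i-1\}$$
lies in $W_i$. Such a period is called feasible. Given a charging power $P>0$ and an exogenous load $\boldsymbol L^{\rm exo}\ge0$, the total load and the grid cost are
$$L_t(\boldsymbol s)=L^{\rm exo}_t+P\sum_{i=1}^I\mathbb 1_{A_i}(t),\qquad \mathrm{TC}(\boldsymbol s)=\sum_{t\in\mathcal T}f(L_t(\boldsymbol s)).$$
A real number $p>1$ is fixed throughout.

**Assumption 1** *(Grid cost of degree at most $p$).* The function $f:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, and
$$f(\lambda x)-f(0)\le\lambda^p\,(f(x)-f(0))\qquad\text{for all }\lambda\ge1,\ x\ge0 .$$

This covers Joule losses ($p=2$), the monomial $x^p$, and every nonconstant polynomial of degree at most $p$ with nonnegative coefficients. It does not cover exponential aging laws.

The number of distinct values among the $C_i$ is denoted by $K$, and $\Delta=\max_iC_i/\min_iC_i$. Note that $\Delta\le T$.

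## III. Atomic charging game: formulation and main results

### A. Game description

The utility of EV $i$ is
$$u_i(\boldsymbol s)=-g_i\Big(\sum_{t\in A_i}f(L_t(\boldsymbol s))\Big),\tag{1}$$
where $g_i$ is strictly increasing. The set $\mathcal S_{\rm E}$ of pure Nash equilibria does not depend on the $g_i$. It is nonempty because the game has an ordinal potential [1]. The quantity of interest is
$$\mathrm{Eff}=\frac{\max_{\boldsymbol s\in\mathcal S_{\rm E}}\mathrm{TC}(\boldsymbol s)}{\min_{\boldsymbol s}\mathrm{TC}(\boldsymbol s)} .$$

A deviation raises the load of a slot by at most $P$. Hence every equilibrium satisfies
$$\sum_{t\in A_i}f(L_t)\le\sum_{t\in A}f(L_t+P)\qquad\text{for every }i\text{ and every period }A\text{ feasible for }i.\tag{2}$$

### B. Efficiency analysis

The following proposition is the main result.

**Proposition 1** *(Worst-case efficiency).* Let $\bar K,\bar\Delta,\bar I\in[1,\infty]$ be not all infinite, and put
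$$M=\min\{\bar K,\ \ell(\bar\Delta),\ \ell(\bar I)\}.$$
Over the charging games satisfying Assumption 1 with $K\le\bar K$, $\Delta\le\bar\Delta$ and $I\le\bar I$,
$$\sup\mathrm{Eff}=(1+o(1))\,\frac{M^{p-1}}{p^p}\qquad\text{as }M\to\infty.$$
This remains true if $\Delta\le\bar\Delta$ is replaced by $T\le\bar\Delta$. It also remains true if the supremum is restricted to games with $f(x)=x^p$, no exogenous load and a unique Nash equilibrium.

For Joule losses, bounding one parameter at a time gives the following values.

| Restriction | Worst-case efficiency |
|---|---|
| At most $I$ vehicles | $(\frac14+o(1))\ln I/\ln\ln I$ |
| At most $T$ time-slots | $(\frac14+o(1))\ln T/\ln\ln T$ |
| Duration ratio at most $\Delta$ | $(\frac14+o(1))\ln\Delta/\ln\ln\Delta$ |
| At most $K$ distinct durations | $(\frac14+o(1))K$ |

The two halves of Proposition 1 are now stated separately.

**Proposition 2** *(Upper bound).* For every $\varepsilon>0$ there are constants $c$ and $D_0\ge2$, depending only on $p$ and $\varepsilon$, such that for every game satisfying Assumption 1 and every real $D\ge D_0$,
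$$\mathrm{Eff}\le\max\Big\{cD^{p-1},\ (1+\varepsilon)\frac{m_D^{p-1}}{p^p}\Big\},\qquad m_D=\min\Big\{K,\ 1+\frac{\ln\Delta}{\ln D},\ 1+\frac{\ln I}{\ln D}\Big\}.$$
The same bound holds for every pure equilibrium when the EV have different charging powers.

The proof is in Appendix A.

**Proposition 3** *(Lower bound).* For every $\varepsilon>0$ there is an integer $\beta\ge2$ with the following property. For every sufficiently large integer $m$ and every integer $n\ge\beta(m+1)$, there is a game with $f(x)=x^p$, $P=1$ and $\boldsymbol L^{\rm exo}=0$ such that:

- $K\le m+1$, $\ T\le\beta^{pm}(m+1)!\ $ and $\ n\le I\le n\beta^m(m+1)!$;
- iterated elimination of strictly dominated actions leaves a single profile;
- $\mathrm{Eff}\ge(1-\varepsilon)p^{-p}m^{p-1}$.

The horizon, windows and durations do not depend on $n$, which only multiplies the number of EV of each type.

The proof is in Appendix B. Its idea is that short, high peaks repel the EV with long durations, which then pile up in the only period free of peaks. This pile in turn acts as a peak for EV with still longer durations. Letting $n\to\infty$ with $m$ fixed shows that the efficiency can stay above any given constant while the fleet grows on a fixed horizon.

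*Proof of Proposition 1.* Fix $\varepsilon\in(0,1)$, and choose $a\in(0,1)$ with $ca^{p-1}\le p^{-p}$. For large $M$, Proposition 2 applies with $D=aM$. Either $K\le M$ or $\min\{\Delta,I\}\le M^M$. In both cases
$$m_D\le1+\frac{M\ln M}{\ln(aM)}=(1+o(1))M .$$
Thus $\mathrm{Eff}\le(1+\varepsilon+o(1))p^{-p}M^{p-1}$.

Conversely, apply Proposition 3 with $m=\lfloor(1-\varepsilon)M\rfloor$ and $n=\beta(m+1)$. For large $M$ one has $K\le M$, and both $\ln T$ and $\ln I$ are at most $m\ln m+O(m)\le M\ln M$. The game therefore meets all the restrictions in the statement. Since $\varepsilon$ is arbitrary, the result follows. ∎

For Joule losses and small $K$, there is also a simple explicit bound.

**Proposition 4** *(Explicit bound for Joule losses).* If $f(x)=x^2$, then $\mathrm{Eff}\le2K+3$.

*Proof.* Let $\boldsymbol L$ be an equilibrium load. Let $\boldsymbol L^*=\boldsymbol L^{\rm exo}+\boldsymbol X^*$ be an optimal load, with periods $A_i^*$. Rescale all loads so that $\|\boldsymbol L\|_2=1$, and put $\omega=\|\boldsymbol L^*\|_2$.

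Let $\mu_i$ be the mean of $L_t^2$ over $A_i^*$, and $Z_t=\max_i\mu_i\mathbb 1_{A_i^*}(t)$. Then $Z_t\le\sum_C C^{-1}\sum_{|t'-t|<C}L_{t'}^2$, where $C$ runs over the distinct durations. Hence $\sum_tZ_t\le2K$.

By Cauchy–Schwarz, (2) and the triangle inequality, the mean of $L_t$ over $A_i$ is at most $\sqrt{\mu_i}+P$. Therefore
$$1=\sum_tL_t^{\rm exo}L_t+P\sum_i\sum_{t\in A_i}L_t\le\|\boldsymbol L^{\rm exo}\|_2+\sum_tX_t^*\sqrt{Z_t}+P^2\sum_iC_i .$$
The last term is at most $\omega^2$, and $\|\boldsymbol L^{\rm exo}\|_2^2+\|\boldsymbol X^*\|_2^2\le\omega^2$. So $1\le\sqrt{2K+1}\,\omega+\omega^2$, and
$$\omega^{-2}\le\sqrt{2K+1}\,\omega^{-1}+1\le\tfrac12(2K+1+\omega^{-2})+1 .$$
This gives $\omega^{-2}\le2K+3$. ∎

### C. The billing rule is critical

In (1), the same function serves as grid cost and as tariff. Suppose now that the grid cost is $\sum_tL_t^p$ while EV $i$ is billed $\sum_{t\in A_i}L_t^\gamma$, with $\gamma>0$. The case $\gamma=p-1$ is marginal cost pricing, which is the relation between tariff and social cost for the monomials of [5], [8]. The game of [1] is the case $\gamma=p$.

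**Proposition 5** *(Three regimes).* Let $\mathcal E_\gamma(I)$ be the supremum of the efficiency over all such games with at most $I$ vehicles.

1. If $\gamma<p$, then $\mathcal E_\gamma(I)$ is bounded by a constant depending only on $p$ and $\gamma$.
2. If $\gamma=p$, then $\mathcal E_\gamma(I)=(1+o(1))p^{-p}(\ln I/\ln\ln I)^{p-1}$ as $I\to\infty$.
3. If $\gamma>p$, then $I^{p-1}\le\mathcal E_\gamma(I)\le(I+1)^{p-1}$.

The proof is in Appendix C. The upper bound in the third regime holds for every profile, so equilibria can then be essentially as bad as arbitrary schedules.

## IV. The nonatomic charging game

### A. Description

There are now finitely many classes of infinitesimal users. Class $k$ has mass $w_k$, window $W_k$ and duration $C_k$, with $\sum_kw_k=1$. A fraction $x_{ks}$ of this class starts at the feasible time $s$, and adds $Pw_kx_{ks}$ to the load during $C_k$ slots. At an equilibrium, each class uses only starting times which minimize the sum of $f(L_t)$ over the charging period. The efficiency, $K$ and $\Delta$ are defined as before.

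### B. Efficiency analysis

**Proposition 6** *(Worst-case nonatomic efficiency).* Put $M=\min\{\bar K,\ell(\bar\Delta)\}$. Over the nonatomic games satisfying Assumption 1 with $K\le\bar K$ and $\Delta\le\bar\Delta$, the supremum of the efficiency is $(1+o(1))p^{-p}M^{p-1}$ as $M\to\infty$.

*Proof.* Let $\boldsymbol x$ be an equilibrium and $\boldsymbol x^*$ an optimum. For every triple $(k,s,s')$ with $w_kx_{ks}x^*_{ks'}>0$, introduce a fictitious EV of power $Pw_kx_{ks}x^*_{ks'}$, window $W_k$ and duration $C_k$. Let it start at $s$ in a first profile and at $s'$ in a second one. These profiles have the loads of $\boldsymbol x$ and $\boldsymbol x^*$. The first satisfies inequality (3) below, which is the only equilibrium property used in Appendix A. So Proposition 2 applies, and the upper bound follows as in Proposition 1.

For the lower bound, turn each group of identical EV of Appendix B into a class with the same total power. The dominance argument there uses only bounds on the loads, so every user still starts as early as possible. The comparison profile is still feasible. ∎

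## V. Conclusion

For convex grid costs of degree at most $p$, the worst-case efficiency of the charging game has been determined up to a factor $1+o(1)$. It is unbounded, but grows very slowly with the number of EV and with the horizon. This growth is caused by the diversity of the charging durations. Neither equilibrium selection nor passing to a continuum of users removes it. It is removed by allowing only a bounded number of durations or, for monomial costs, by lowering the exponent of the tariff.

The exact worst case for fixed small parameters, including the symmetric atomic game, is not determined here. Upper bounds for mixed equilibria, exponential aging laws and thermal inertia also remain to be studied.

## Appendix A. Proof of the upper bound

### 1) Setting

Identify slot $t$ with the interval $(t-1,t]$. Loads become step functions on $(0,T]$ and sums become integrals. Let EV $i$ have power $P_i>0$. Consider feasible periods $A_i$, with total load $L$, such that
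$$\int_{A_i}f(L)\le\int_Af(L+P_i)\qquad\text{for every }i\text{ and every period }A\text{ feasible for }i.\tag{3}$$
Let $A_i^*$ be feasible periods whose total load $L^*$ costs no more than $L$. Subtracting $f(0)$ from $f$ preserves (3) and cannot decrease the ratio of the two costs. After also multiplying $f$ by a constant, one may assume that
$$f(0)=0,\qquad \rho:=f(L),\qquad\int\rho=1,\qquad\omega^p:=\int f(L^*)\le1 .$$
The quantity to be bounded is $\omega^{-p}$.

Put $q=p/(p-1)$. For $x>0$ define
$$\varphi(x)=\frac{f(x)}x,\qquad\kappa(x)=\frac{f(x)^{1/p}}x,$$
and let $\varphi(0)=0$. Then $\varphi=\kappa f^{1/q}$ on $(0,\infty)$. Assumption 1 has three consequences:

- $\varphi$ is nondecreasing, so $f$ is superadditive;
- $\kappa$ is nonincreasing, so $f^{1/p}$ is subadditive;
- $\varphi(\lambda x)\le\lambda^{p-1}\varphi(x)$ for $\lambda\ge1$, and the right derivative of $f$ at $x>0$ is at most $p\varphi(x)$.

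For a function $0\le B\le L$, call $\int B\varphi(L)$ the *share* of $B$. Shares are additive, and $L$ has share one. Since $B\varphi(L)\le f(B)^{1/p}\rho^{1/q}$, Hölder's inequality gives
$$\int B\varphi(L)\le\Big(\int f(B)\Big)^{1/p}.\tag{4}$$
The share of EV $i$ is that of $P_i\mathbb 1_{A_i}$. For a set $J$ of EV, write
$$X_J=\sum_{i\in J}P_i\mathbb 1_{A_i},\qquad X_J^*=\sum_{i\in J}P_i\mathbb 1_{A_i^*},\qquad\omega_J^p=\int f(X_J^*).$$
By superadditivity, the numbers $\omega_J^p$ of disjoint sets sum to at most $\omega^p$.

Finally, for a parameter $\eta\in(0,1]$, put $\zeta=\eta^{1/q}\ge\eta$ and $\psi(y)=\kappa(\eta y)f(y)^{1/q}$. Since $\kappa$ is nonincreasing and $\eta^pf(y)\le f(\eta y)\le\eta f(y)$,
$$\varphi(y)\le\psi(y),\qquad\eta^{p-1}\psi(y)\le\varphi(\eta y)\le\zeta\,\psi(y).\tag{5}$$
For $f(x)=x^p$, one simply has $\kappa=1$ and $\psi(y)=\varphi(y)=y^{p-1}$.

### 2) Three lemmas

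These lemmas do not use (3).

**Lemma 1** *(Covering).* Let $U\ge0$ be integrable, let $\alpha\in(0,1]$, and let $y_i\ge0$ for $i\in J$. Suppose that for each $i\in J$, $U\ge y_i$ on at least a fraction $\alpha$ of $W_i$. Then
$$\int\max_{i\in J}y_i\mathbb 1_{W_i}\le\Big(\frac2\alpha-1\Big)\int U .$$

*Proof.* Fix $y>0$ and let $H=\{U>y\}$. Among the windows with $y_i>y$, keep a minimal subfamily with the same union. No point lies in three of them. Each satisfies $|W_i\setminus H|\le\frac{1-\alpha}\alpha|W_i\cap H|$. The union therefore has length at most $|H|+2\frac{1-\alpha}\alpha|H|$. Integrate over $y$. ∎

**Lemma 2** *(Comparison with the optimum).* Let $y_i>0$ for $i\in J$, and let $Z=\max_{i\in J}f(y_i)\mathbb 1_{A_i^*}$. Then
$$\sum_{i\in J}P_iC_i\,\psi(y_i)\le\omega_J\Big[\Big(\int Z\Big)^{1/q}+\Big(\frac\omega\eta\Big)^{p-1}\Big].$$

*Proof.* Let $i\in J$, $t\in A_i^*$ and $x=X_J^*(t)$. If $x\le\eta y_i$, then $\psi(y_i)\le\kappa(x)Z(t)^{1/q}$. Otherwise (5) gives $\psi(y_i)\le\eta^{1-p}\varphi(x)$. Hence
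$$\sum_{i\in J}P_i\,\psi(y_i)\mathbb 1_{A_i^*}\le f(X_J^*)^{1/p}Z^{1/q}+\eta^{1-p}f(X_J^*).$$
Integrate, apply Hölder's inequality, and use $\omega_J\le\omega$. ∎

Since $A_i^*\subseteq W_i$, Lemma 1 can be used to bound $\int Z$.

**Lemma 3** *(Medians).* Let $z_i>0$ be the largest number such that $L\ge z_i$ on at least half of $A_i$. For every set $J$,
$$\int f(X_J)\le p\,2^{p-1}\sum_{i\in J}P_iC_i\,\varphi(z_i).$$

*Proof.* Fix $t$ and $y>0$, and consider the EV with $t\in A_i$ and $z_i\le y$. Each has at least half of its period on one side of $t$. Among those for which this is the right side, take the EV $i$ which finishes first. All of them charge on the part of $A_i$ to the right of $t$, so their total power is at most $z_i\le y$. The left side is symmetric. The EV considered thus have total power at most $2y$.

Now add the EV of $J$ charging at $t$ one at a time, in nondecreasing order of $z_i$. After EV $i$ is added, the partial load is at most $2z_i$. This addition therefore increases $f$ by at most $pP_i\varphi(2z_i)\le p2^{p-1}P_i\varphi(z_i)$. Sum over $i$ and integrate over $t$. ∎

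### 3) Exceptional vehicles

Fix $\eta$ with $\zeta<1/8$. Put
$$D_0=2\eta^{-1-\max\{p,q\}},$$
take $D\ge D_0$, and let $R=4D/\eta^2$. A small constant $\delta>0$, depending only on $p$ and $\eta$, will be chosen below.

If $\omega R^{1/q}>\delta$, then $\omega^{-p}\le\delta^{-p}R^{p-1}=cD^{p-1}$, which is the first bound of Proposition 2. Assume from now on that
$$\omega\le\omega R^{1/q}\le\delta,$$
and take $\delta$ small enough that $(\delta/\eta)^{p-1}\le\eta^2$.

Define
$$\lambda_i=\frac1{C_i}\int_{A_i}\rho,\qquad h_i=f^{-1}(\lambda_i),\qquad v_i=P_iC_i\,\psi(h_i).$$
Thus $\lambda_iC_i$ is the bill of EV $i$. Distinguishing $L\le\eta h_i$ from $L>\eta h_i$ gives $\varphi(L)\le\varphi(\eta h_i)+\kappa(\eta h_i)\rho^{1/q}$. By (5) and Hölder's inequality, every measurable $F\subseteq A_i$ satisfies
$$P_i\int_F\varphi(L)\le v_i\Big[\zeta+\Big(\frac{|F|}{C_i}\Big)^{1/p}\Big(\frac{\int_F\rho}{\lambda_iC_i}\Big)^{1/q}\Big].\tag{6}$$
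In particular, the share of EV $i$ is at most $(1+\zeta)v_i$.

Call EV $i$ *exceptional* if at least one of the following holds:

- (a) $f(P_i)>(\eta/p)^p\lambda_i$;
- (b) $\lambda_iC_i<1/I$;
- (c) $\rho\ge\eta^p\lambda_i$ on at least a fraction $\eta$ of $W_i$;
- (d) $|W_i|<RC_i$.

For each of the first three types, apply Lemma 2 with $y_i=h_i$. For type (a), $Z\le(p/\eta)^pf(L^*)$, so $\int Z\le(p/\eta)^p$. For type (b), $\int Z$ is at most the sum of the bills concerned, hence at most $1$. For type (c), Lemma 1 with $U=\eta^{-p}\rho$ gives $\int Z\le2\eta^{-p-1}$. The total share of these EV is therefore at most $\delta$ times a constant depending only on $p$ and $\eta$.

Let $J$ be the set of EV of type (d). For $i\in J$, $\rho\ge f(z_i)$ on at least a fraction $1/(2R)$ of $W_i$. Lemma 3, the inequality $\varphi\le\psi$, Lemma 2 with $y_i=z_i$, and Lemma 1 give
$$\int f(X_J)\le p2^{p-1}\omega\big[(4R)^{1/q}+1\big]\le5p2^{p-1}\delta .$$
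By (4), the share of $X_J$ is at most $(5p2^{p-1}\delta)^{1/p}$. Also by (4), the share of $L^{\rm exo}$ is at most $\omega\le\delta$.

Hence, for $\delta$ small enough, *the exogenous load and the exceptional EV have total share at most $\eta$*.

Call the other EV *regular*, and let $S$ be the sum of their $v_i$. Then $1\le\eta+(1+\zeta)S$, so
$$S\ge\frac{1-\zeta}{1+\zeta}\ge\frac12 .\tag{7}$$

Let $i$ be regular and let $A$ be feasible for $i$. By (3), the subadditivity of $f^{1/p}$ and Minkowski's inequality,
$$\lambda_i^{1/p}\le\Big(\frac1{C_i}\int_A\rho\Big)^{1/p}+f(P_i)^{1/p}.$$
Since (a) fails, $\int_A\rho\ge(1-\eta/p)^p\lambda_iC_i\ge(1-\eta)\lambda_iC_i$. This extends to all real intervals $A\subseteq W_i$ of length $C_i$, because $\int_A\rho$ is affine in the position of $A$ between consecutive integer positions. Packing such intervals gives
$$\int_Q\rho\ge(1-\eta)\lambda_i(|Q|-C_i)\qquad\text{for every interval }Q\subseteq W_i.\tag{8}$$

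### 4) Levels and cells

Let $\nu$ be either the length $dt$ or the measure $\rho\,dt$. Then $\nu(A_i)$ is the duration or the bill of EV $i$. Let $\nu_0>0$ be its minimum over the regular EV. For $k\ge1$, *level* $k$ is the set
$$J_k=\{i\text{ regular}:\ D^{k-1}\nu_0\le\nu(A_i)<D^k\nu_0\}.$$

With $\nu=dt$, at most $\min\{K,1+\ln\Delta/\ln D\}$ levels are nonempty. With $\nu=\rho\,dt$, at most $1+\ln I/\ln D$ are nonempty, because regular bills lie in $[1/I,1]$. Choose $\nu$ so that at most $m_D$ levels are nonempty.

For each $k$, cut $(0,T]$ from left to right into intervals of $\nu$-measure $\theta_k=D^k\nu_0/\eta$, the last one being possibly smaller. Call them *$k$-cells*. They have two properties.

*(P1) If $i\in J_k$, the $k$-cells on which $\rho$ has mean at least $(1-2\eta)\lambda_i$ cover at least a fraction $1-\eta$ of $W_i$.*

Note that $\nu(A_i)/\eta\le\theta_k\le D\nu(A_i)/\eta$. Let $Q$ be a $k$-cell meeting $W_i$. Unless it is the first or the last such cell, it lies in $W_i$ and has measure exactly $\theta_k$. Call it interior in that case.

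If $\nu=dt$, then $|Q|\le DC_i/\eta$. An interior cell has $C_i\le\eta|Q|$, so by (8) the mean of $\rho$ on it is at least $(1-\eta)^2\lambda_i$.

If $\nu=\rho\,dt$, then (8) applied to $Q\cap W_i$ gives
$$\lambda_i|Q\cap W_i|\le\frac{\theta_k}{1-\eta}+\eta\theta_k\le\frac{\theta_k}{1-2\eta}.$$
So $|Q\cap W_i|\le2DC_i/\eta$, and the mean of $\rho$ on an interior cell is at least $(1-2\eta)\lambda_i$.

In both cases, the first and last cells cover a part of $W_i$ of length at most $4DC_i/\eta=\eta RC_i\le\eta|W_i|$. This proves (P1).

*(P2) Let $j$ have level at least $k+2$, and let $A_j^k$ be the union of the $k$-cells contained in $A_j$. Then $P_j\int_{A_j\setminus A_j^k}\varphi(L)\le2\zeta v_j$.*

Indeed, $F=A_j\setminus A_j^k$ meets at most two cells, and $\nu(A_j)\ge\eta D\theta_k$. Hence $\nu(F)/\nu(A_j)\le2/(\eta D)\le\eta^{\max\{p,q\}}$. This is one of the two ratios in (6), and the other is at most one. The bracket in (6) is thus at most $\zeta+\eta\le2\zeta$.

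### 5) The inequality for one level

Put $V_k=\sum_{i\in J_k}v_i$, $S_k=V_1+\dots+V_k$ with $S_0=0$, and $\omega_k=\omega_{J_k}$. Define
$$Y_k=\sum_{l\ge k+2}\ \sum_{j\in J_l}P_j\mathbb 1_{A_j^k}.$$
This function is constant on every $k$-cell, and $0\le Y_k\le L$. Distinguishing $Y_k\le\eta L$ from $L<Y_k/\eta$ gives $Y_k\varphi(L)\le\eta\rho+\eta^{1-p}f(Y_k)$. Therefore
$$\rho\le(L-Y_k)\varphi(L)+\eta\rho+\eta^{1-p}f(Y_k).\tag{9}$$

Let $U_k$ be the function equal, on each $k$-cell, to the mean of $(L-Y_k)\varphi(L)+\eta\rho$ on that cell. The load $L-Y_k$ consists of the exogenous load, the exceptional EV, the levels up to $k+1$, and the end pieces bounded in (P2). Using (7) in the last step,
$$\int U_k\le\eta+(1+\zeta)S_{k+1}+2\zeta(S-S_{k+1})+\eta\le S_{k+1}+6\zeta S.\tag{10}$$

On a $k$-cell $Q$, the function $f(Y_k)$ is constant and at most $\rho$. Averaging (9) over $Q$ thus gives
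$$\frac1{|Q|}\int_Q\rho\le U_k(t)+\eta^{1-p}\rho(t)\qquad\text{for all }t\in Q.$$
Let $i\in J_k$. By (P1) and the failure of (c), on at least a fraction $1-2\eta$ of $W_i$ the left side is at least $(1-2\eta)\lambda_i$ and $\rho(t)<\eta^p\lambda_i$. At such points, $U_k(t)\ge(1-3\eta)\lambda_i$. Lemma 1 and (10) yield
$$\int\max_{i\in J_k}\lambda_i\mathbb 1_{W_i}\le\frac{1+2\eta}{(1-2\eta)(1-3\eta)}\,(S_{k+1}+6\zeta S).$$

Now apply Lemma 2 to $J_k$ with $y_i=h_i$. Since $(\omega/\eta)^{p-1}\le\eta^2\le\eta(6\zeta S)^{1/q}$, it follows that
$$V_k\le\Lambda\,\omega_k\,(S_{k+1}+6\zeta S)^{1/q},\qquad\Lambda:=\Big(\frac{1+2\eta}{(1-2\eta)(1-3\eta)}\Big)^{1/q}+\eta.\tag{11}$$

### 6) Summation over the levels

By (11) and $2S\ge1$, one has $V_k\le\Lambda\delta(2S)^{1/q}\le2\Lambda\delta S$. Require finally that $2\Lambda\delta\le\zeta$. Then $S_{k+1}\le S_{k-1}+2\zeta S$ for all $k\ge1$, and (11) gives
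$$\Lambda\sum_k\omega_k\ge\sum_k\frac{S_k-S_{k-1}}{(S_{k-1}+8\zeta S)^{1/q}}\ge\int_0^S\frac{dx}{(x+8\zeta S)^{1/q}}\ge pS^{1/p}\big(1-(8\zeta)^{1/p}\big).$$
At most $m_D$ of the $\omega_k$ are nonzero, and $\sum_k\omega_k^p\le\omega^p$. So $\sum_k\omega_k\le m_D^{1/q}\omega$. Together with (7), this shows that
$$\omega^{-p}\le\frac{m_D^{p-1}}{p^p}\cdot\frac{1+\zeta}{1-\zeta}\Big(\frac\Lambda{1-(8\zeta)^{1/p}}\Big)^p .$$
The factor multiplying $m_D^{p-1}/p^p$ tends to one as $\eta\to0$. Choosing $\eta$ in terms of $p$ and $\varepsilon$ proves Proposition 2. ∎

## Appendix B. Proof of the lower bound

### 1) Construction

Fix integers $\beta\ge2$, $m\ge1$ and $n\ge\beta(m+1)$. For $0\le k\le m$ put
$$n_k=n\beta^{m-k},\qquad N_k=n_k+\dots+n_m,\qquad r_k=\lceil k/p\rceil\le k.$$
For $k\ge1$, one has $N_k<n_k\beta/(\beta-1)\le n_{k-1}$.

Blocks are defined recursively. A $k$-block is an interval of $T_k$ slots, together with EV whose windows lie in it. Its *early load* is the load of these EV when each starts at the beginning of its window. Let $G_k$ be the cost of this load.

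A $0$-block is a single slot with $n_0$ EV of duration one, said to be of level $0$. Thus $T_0=1$ and $G_0=n_0^p$.

For $k\ge1$, let $C_k$ be the largest integer such that
$$C_kN_k^p<G_{k-1}.\tag{12}$$
A $k$-block consists of $r_k+1$ consecutive *segments* of $C_k$ slots. The first segment is empty. Every other segment begins with a $(k-1)$-block and is otherwise empty. To these are added $n_k$ EV of level $k$, with duration $C_k$ and with the whole $k$-block as window. Hence
$$T_k=(r_k+1)C_k,\qquad G_k=r_kG_{k-1}+C_kn_k^p.\tag{13}$$

The construction requires $C_k\ge T_{k-1}$. This is proved by induction, together with the following property.

*(H$_k$) For $1\le\tau\le T_k$, the first $\tau$ slots of the early load of a $k$-block cost at least $\tau n_k^p$.*

Property (H$_0$) is clear. Assume (H$_{k-1}$). Then $G_{k-1}\ge T_{k-1}n_{k-1}^p>T_{k-1}N_k^p$, so $C_k\ge T_{k-1}$. Moreover, in every segment other than the first, the early load of the $(k-1)$-block satisfies
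$$\text{cost of the first }\tau\text{ slots of the segment}>\tau N_k^p\qquad(1\le\tau\le C_k).\tag{14}$$
This follows from (H$_{k-1}$) when $\tau\le T_{k-1}$, and from (12) otherwise. In the first segment, each slot of the early load costs $n_k^p$. Together with (14), this gives (H$_k$).

The game is a single $m$-block, so it has at most $m+1$ durations. Both sides of (12) are proportional to $n^p$, so the $C_k$ do not depend on $n$.

The number of $k$-blocks in the game is $b_k=r_{k+1}\cdots r_m\le m!$. Hence $I=\sum_kb_kn_k$ lies between $n$ and $n\beta^m(m+1)!$. By (H$_m$), (12) and (13),
$$Tn^p\le G_m\le n_0^p\prod_{k=1}^m(r_k+1),$$
so $T\le\beta^{pm}(m+1)!$.

### 2) The unique equilibrium

The EV of level $0$ have one action. Suppose that all EV of levels below $k$ start at the beginning of their windows, and fix any actions for the others. For an EV of level $k$, compare starting immediately with waiting $\tau\ge1$ slots.

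Slots common to both periods cost the same under both actions. The slots used only when starting immediately lie in the first segment of the block. Only EV of levels at least $k$ can charge there, and there are at most $N_k$ of them, including the EV considered. These slots therefore cost at most $\min\{\tau,C_k\}N_k^p$.

If $\tau\le C_k$, the slots used only when waiting are the first $\tau$ slots of the second segment. By (14), they cost more than $\tau N_k^p$. If $\tau>C_k$, they are $C_k$ consecutive slots beyond the first segment. There the load of the lower levels is $C_k$-periodic, so these slots cost at least $G_{k-1}>C_kN_k^p$.

Starting immediately is thus strictly dominant. By induction on $k$, iterated elimination leaves a single profile. It is the unique equilibrium, and its cost is $G_m$.

### 3) Growth of the equilibrium cost

Let $\xi_k=C_kn_k^p/G_{k-1}$. Inequality (12), the maximality of $C_k$ and the bound $G_{k-1}\ge\beta^pn_k^p$ give
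$$1\ge\xi_k\ge\xi:=(1-1/\beta)^p-\beta^{-p}.$$
Take $\beta$ large enough that $p(1-\xi)<1$.

Put $\Gamma_k=b_kG_k$, so that $\Gamma_m=G_m$. By (13), $\Gamma_k=(1+\xi_k/r_k)\Gamma_{k-1}$. Since
$$\ln\Big(1+\frac{\xi_j}{r_j}\Big)\ge\frac\xi{r_j+1}\ge\frac{p\xi}{j+2p},$$
summing over $j=k,\dots,m$ yields
$$\frac{\Gamma_{k-1}}{G_m}\le\Big(\frac{k+2p}m\Big)^{p\xi}\qquad(1\le k\le m).\tag{15}$$

### 4) A comparison profile

In each $k$-block with $k\ge1$, distribute the $n_k$ EV of level $k$ as evenly as possible among the $r_k+1$ segments. Put $y_k=n_k/(r_k+1)$ for $0\le k\le m$. Then $y_k\ge\beta$, and $y_{k+1}\le y_k/\beta$ for $k<m$.

If the smallest block containing a slot is a $k$-block, the load of that slot is at most
$$\sum_{j\ge k}\lceil y_j\rceil\le\chi\,y_k,\qquad\chi:=\frac{\beta+1}{\beta-1}.$$
There are at most $b_kT_k$ such slots. Moreover $b_0T_0y_0^p=\Gamma_0$, and for $k\ge1$,
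$$b_kT_ky_k^p=b_k(r_k+1)^{1-p}\xi_kG_{k-1}\le\Gamma_{k-1}r_k^{-p}\le\Gamma_{k-1}(p/k)^p.$$
By (15),
$$\frac1{\mathrm{Eff}}\le\frac{\chi^p}{m^{p\xi}}\Big[(1+2p)^{p\xi}+p^p\sum_{k=1}^m\frac{(k+2p)^{p\xi}}{k^p}\Big]=(1+o(1))\,\frac{\chi^p}{1-p(1-\xi)}\cdot\frac{p^p}{m^{p-1}}$$
as $m\to\infty$, uniformly in $n$. Both $\chi$ and $\xi$ tend to one as $\beta\to\infty$. Choosing first $\beta$ and then $m$ large proves Proposition 3. ∎

## Appendix C. Proof of the three regimes

The case $\gamma=p$ is contained in Proposition 1.

*Case $\gamma<p$.* Let $\mathcal MU(t)$ be the supremum of the means of $U\ge0$ over the intervals containing $t$. The Hardy–Littlewood theorem [10] states that for each $r>1$ there is a constant $c_r$ such that $\int(\mathcal MU)^r\le c_r\int U^r$ for all $U\ge0$.

Use the notation of Appendix A with $f(x)=x^p$ and $\eta=1$. Here $L$ is an equilibrium load for the tariff $x^\gamma$, $L^*$ is an optimal load, and all loads are rescaled so that $\int L^p=1$. The definition of $z_i$ and the equilibrium condition give
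$$z_i^\gamma\le\frac2{C_i}\int_{A_i}L^\gamma\le\frac2{C_i}\int_{A_i^*}(L+P)^\gamma\le\frac2{C_i}\int_{A_i^*}(L+L^*)^\gamma .$$
Hence $Z=\max_iz_i^p\mathbb 1_{A_i^*}$ is at most $(2\mathcal M[(L+L^*)^\gamma])^{p/\gamma}$. Taking $r=p/\gamma>1$ gives $\int Z\le2^{r+p}c_r$.

Apply Lemmas 3 and 2 to the set of all EV. They show that the total EV load $X$ satisfies $\int X^p\le c'\omega$, where $c'$ depends only on $p$ and $\gamma$. Also $\int(L^{\rm exo})^p\le\omega^p\le\omega$. Therefore $1=\int L^p\le2^{p-1}(c'+1)\omega$, which bounds $\omega^{-p}$.

*Case $\gamma>p$.* By convexity and superadditivity, all profiles $\boldsymbol s$ and $\boldsymbol s'$ satisfy
$$\mathrm{TC}(\boldsymbol s)\le(I+1)^{p-1}\Big(\sum_t(L_t^{\rm exo})^p+P^p\sum_iC_i\Big)\le(I+1)^{p-1}\,\mathrm{TC}(\boldsymbol s').$$

For the lower bound, take $P=1$, $T=IC$, and $I$ identical EV of duration $C$ whose window is the whole horizon. Put an exogenous load $h=2IC^{1/\gamma}$ on the slots $jC+1$ for $1\le j<I$, and none elsewhere.

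Starting at slot $1$ costs at most $CI^\gamma$. Every other feasible period contains a loaded slot and costs at least $h^\gamma>CI^\gamma$. So all EV start at slot $1$, and the grid cost is at least $CI^p$. Charging the EV one after another costs at most $IC+I(h+1)^p$. Since $p<\gamma$, this is $(1+o(1))IC$ as $C\to\infty$. Hence $\mathcal E_\gamma(I)\ge I^{p-1}$. ∎
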